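# Penalized Likelihood in Intractable Exponential Family Graphical Models: Optimal Rates at Every Sparsity Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ising, Potts and Poisson graphical models are standard descriptions of dependence among many discrete variables. Their normalizing constants have no closed form, so the theory of likelihood methods has had to assume that the log-likelihood is curved. Under such assumptions, Chen, Bhadra and Chakraborty (2026) obtained the Frobenius rate $\sqrt{s\log p/n}$ for the $\ell_1$-penalized maximum likelihood estimator, where the number $s$ of nonzero parameters satisfies $s=O(\log p)$ and $s\log p=o(n)$. We remove both restrictions on $s$ and all assumptions on the Fisher information, asking instead that the local field at each node be bounded in mean. With a spectral constraint and a lighter penalty on the diagonal, the estimator has Kullback–Leibler risk $O\{s\log(e^2p^2/s)/n\}$, and the squared Frobenius risk of its interactions has the same order. This holds for every $s$, at any temperature, from $n\gtrsim\log p$ observations ($\log^3p$ for Poisson data), and the rate is minimax. We show that both modifications are needed in general, and give conditions under which each can be dropped. The main tool is a global lower bound on the Kullback–Leibler divergence in terms of the singular values of the parameter error.

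## 1 Introduction

A pairwise graphical model describes conditional dependence among $p$ variables through a symmetric matrix $\theta$. In high dimensions it is natural to estimate this matrix by maximizing the likelihood under an $\ell_1$ penalty. For Gaussian data, the analysis of this estimator rests on the explicit log-determinant (Rothman et al., 2008; Loh and Wainwright, 2017). Other models offer no such formula. Kakade et al. (2010) and Yuan et al. (2013) assume restricted eigenvalue bounds for the Fisher information, with conditions that extend them to a neighborhood of the truth. Miasojedow and Rejchel (2018) assume cone invertibility and $n\gtrsim s^2\log p$. Without curvature, one has the slow rate $\|\theta_0\|_1\sqrt{\log p/n}$ of Dudík et al. (2007). Our starting point is the consistency theorem of Chen et al. (2026, Section 6), which in the form reached by its proof gives $\|\hat\theta-\theta_0\|_F=O_P(\sqrt{s\log p/n})$. It requires $s=O(\log p)$, $s\log p=o(n)$, moment bounds, a bounded spectral norm of $\theta_0$, a lower bound on the Fisher information, and control of the derivative of the Fisher information.

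More is known about procedures that avoid the likelihood. Node-wise methods learn Ising models with bounded absolute row sums from $O(\log p)$ observations in polynomial time (Vuffray et al., 2016; Klivans and Meka, 2017). Pseudo-likelihood has squared Frobenius error nearly $p^2/n$ for such models (Dagan et al., 2021), and also under a spectral bound with a modified log-Sobolev inequality (Daskalakis et al., 2025). For unbounded variables, Yang et al. (2015) and Li et al. (2026) work under eigenvalue and incoherence conditions. Parameter bounds of this kind do not yield the same rate for the fitted distribution, because at low temperature the Fisher information can have very large eigenvalues. Devroye et al. (2020) obtain sharp total variation rates by a minimum distance method, but these are uninformative once $s$ exceeds $n$.

This article gives optimal rates for the penalized likelihood without assuming curvature, including when $s\gg n$. In that regime the estimator lies far from the truth, so a local expansion cannot be used. We show instead that the pairwise moments of a graphical model can be shifted by any matrix of small spectral norm, at a cost in relative entropy of the order of its squared Frobenius norm. By duality, this bounds the likelihood on the whole parameter space. We also find that node potentials behave differently from interactions. In the $\{0,1\}$ Ising model, no estimator attains the rate $\sqrt{s\log p/n}$ for the full matrix as $s$ grows, and the correct rate for $s\le p^{1/3}$ is $s\sqrt{\log p/n}$.

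Section 2 defines the models and the estimator. Section 3 develops the moment perturbation and the resulting curvature bound. Section 4 states the main theorem and the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Pairwise exponential family graphical models

For symmetric $p\times p$ matrices, $p\ge2$, write $\langle U,V\rangle=\sum_{j\le k}U_{jk}V_{jk}$, $\|U\|_1=\sum_{j\le k}|U_{jk}|$ and $\|U\|_\infty=\max|U_{jk}|$. The Frobenius norm is $\|U\|_F$, the singular values are $\sigma_i(U)$, and the entrywise product is $U\circ V$. The off-diagonal and diagonal parts of $U$ are $U^o$ and $U^d$.

Let $\nu$ be a $\sigma$-finite measure on a space $\mathcal X$. Let $T_1:\mathcal X\to\mathbb R$ be a node statistic, and let
$$T_2(x,x')=\varphi(x)^\top\Lambda\varphi(x')$$
be an edge statistic, where $\varphi:\mathcal X\to\mathbb R^q$ and $\Lambda$ is diagonal with entries $\pm1$. Every symmetric statistic on a finite space has this form. So do the product interactions arising from exponential family node-conditionals (Besag, 1974; Yang et al., 2015). For identifiability we require that, up to null sets, $T_1$ is not constant and $T_2$ is not *additive*, that is, not of the form $f(x)+f(x')$.

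Let $\mathbf T(x)$ have entries $T_{jj}=T_1(x_j)$ and $T_{jk}=T_2(x_j,x_k)$. The pairwise exponential family graphical model (PEGM) has density
$$p_\theta(x)=\exp\{\langle\theta,\mathbf T(x)\rangle-A(\theta)\}$$
with respect to $\nu^{\otimes p}$, for $\theta$ in the convex set $\Theta=\{\theta:A(\theta)<\infty\}$. We do not assume that $\Theta$ is open.

**Example 1 (Ising and Potts).** The Ising model has counting measure on $\{0,1\}$ or $\{\pm1\}$, with $T_1(x)=\varphi(x)=x$ and $\Lambda=1$. The Potts model has a finite alphabet and $T_2(x,x')=\mathbb 1\{x=x'\}$.

**Example 2 (Poisson).** Take $\nu(\{x\})=1/x!$ on the nonnegative integers, with $T_1(x)=\varphi(x)=x$ and $\Lambda=1$. Then $\Theta$ consists of the matrices with nonpositive off-diagonal entries.

### 2.2 The penalized likelihood estimator

We observe $n$ independent draws from $p_{\theta_0}$. At most $s$ entries of $\theta_0$ on or above the diagonal are nonzero, where $1\le s\le p^2$. Let $\hat\mu$ be the sample mean of $\mathbf T$, let $\mu_0=\mathbb E\mathbf T$, and define
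$$Q(\theta)=A(\theta)-\langle\theta,\hat\mu\rangle+\lambda\left(\|\theta^o\|_1+w\|\theta^d\|_1\right),\qquad 0<w\le1 .$$
Let $\hat\theta$ minimize $Q$ over $\Theta$. For $w=1$ this is the estimator of Chen et al. (2026), with the log-likelihood averaged over the sample. Let $\hat\theta_R$ minimize $Q$ over the convex set $\{\theta\in\Theta:\sigma_{\max}(\theta)\le R\}$. Loh and Wainwright (2017) use this constraint for Gaussian data.

Throughout, $\Delta=\theta-\theta_0$ and
$$D(\theta)=\mathrm{KL}(p_{\theta_0},p_\theta)=A(\theta)-A(\theta_0)-\langle\Delta,\mu_0\rangle=\log\mathbb E\exp\langle\Delta,\mathbf T-\mu_0\rangle .$$
For any law $P$ with bounded density relative to $p_{\theta_0}$, the Gibbs variational inequality gives
$$\langle\mathbb E_P\mathbf T-\mu_0,\Delta\rangle\le D(\theta)+\mathrm{KL}(P,p_{\theta_0})\qquad\text{for all }\theta\in\Theta. \tag{1}$$

## 3 Perturbing the Moments through a Latent Independence Model

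By (1), we can bound $D$ from below by constructing laws near $p_{\theta_0}$ with prescribed moments. The conditional law of $X_j$ depends on the other variables only through the *local field* $h_j=\sum_{k\ne j}\theta_{0,jk}\varphi(X_k)$.

**Assumption 1 (Regularity).** We have $\sigma_{\max}(\theta_0)\le\bar\beta$, and each of $\mathbb E|T_{jk}|$, $\mathbb E\|\varphi(X_j)\|_2$ and $\mathbb E\|h_j\|_2$ is at most $\kappa$ for all $j,k$.

The numbers $\bar\beta$ and $\kappa$ are arbitrary, so phase coexistence and long-range dependence are allowed. Given the other bounds, the one on $h_j$ holds, with a larger $\kappa$, whenever the absolute row sums of $\theta_0$ are bounded. In this section, positive constants $c,C,c_0,C_0$ depend only on $(\nu,T_1,\varphi,\Lambda,\bar\beta,\kappa)$.

**Proposition 2.** *Let $X\sim p_{\theta_0}$ under Assumption 1. There are a random vector $Y$, events $\mathcal G_j\in\sigma(Y)$ of probability at least $7/8$, a probability measure $\nu_*$ and a number $\delta>0$ such that:*

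*(a) $X_1,\dots,X_p$ are independent given $Y$;*

*(b) on $\mathcal G_j$, the conditional law $\nu_{j,Y}$ of $X_j$ satisfies $\nu_{j,Y}\ge\delta\nu_*$;*

*(c) under $\nu_*$, the functions $T_1$ and $\varphi$ are bounded, $T_1$ is not constant, and $T_2$ is not additive.*

*Both $\nu_*$ and $\delta$ depend only on $(\nu,T_1,\varphi,\Lambda,\bar\beta,\kappa)$.*

The proof is in Supplementary Section S.1.1. The vector $Y$ is the classical Hubbard–Stratonovich field (Hubbard, 1959). Bauerschmidt and Bodineau (2019) use it at high temperature, where its law is log-concave. Our perturbations leave the law of $Y$ unchanged, so they need no condition on the temperature.

**Proposition 3.** *Under Assumption 1, let $W$ be symmetric with zero diagonal and $\sigma_{\max}(W)\le c_0$. There is a law $P_W$, with bounded density relative to $p_{\theta_0}$, such that*
$$\mathbb E_{P_W}\mathbf T=\mu_0+W,\qquad \mathrm{KL}(P_W,p_{\theta_0})\le C_0\|W\|_F^2 .$$

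Only the spectral norm of $W$ has to be small, and $\|W\|_F^2$ may be of order $p$. The proof, in Section S.1.2, tilts each conditional law by the sign of a Gaussian variable. The Gaussian correlations are chosen by the sine transform of Krivine (1979).

Moving the node moments also disturbs the pairwise ones. Call the model *centered* if either

- $\mathbb E\|\sum_ku_k\varphi(X_k)\|_2\le\kappa$ for every unit vector $u$, or
- it is a $\{\pm1\}$ Ising model with $\theta_0^d=0$.

Set $\omega=1$ for centered models and $\omega=\sqrt p$ otherwise.

**Proposition 4.** *Under Assumption 1, let $V$ be diagonal with $\|V\|_\infty\le c_0$. There is a law $P_V$, with bounded density relative to $p_{\theta_0}$, such that $\mathrm{KL}(P_V,p_{\theta_0})\le C_0\|V\|_F^2$ and $\mathbb E_{P_V}\mathbf T=\mu_0+V+F_V$. Here $F_V$ has zero diagonal and*
$$\|F_V\|_\infty\le C_0\|V\|_\infty,\qquad\|F_V\|_F\le C_0\left(\omega\|V\|_F+\|V\|_F^2\right).$$

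Section S.1.3 contains the proof. Now define $\Psi(H)=\sum_i\min\{\sigma_i(H)^2,\sigma_i(H)\}$, which satisfies
$$\Psi(H)\ge\frac{\|H\|_F^2}{\max\{1,\sigma_{\max}(H)\}}\ge\min\{\|H\|_F^2,\|H\|_F\}. \tag{2}$$

**Theorem 5.** *Under Assumption 1, the following hold for every $\theta\in\Theta$.*

*(a) $D(\theta)\ge c\,\Psi(\Delta^o)$.*

*(b) If $\sigma_{\max}(\theta)\le R$ with $R\ge\bar\beta$, then $D(\theta)\ge c_R(\|\Delta^o\|_F^2+\|\Delta^d\|_F^2/p)$, where $c_R>0$ also depends on $R$.*

*(c) If the model is centered, then $D(\theta)\ge c\min\{\|\Delta\|_F^2,\|\Delta\|_F\}$.*

The proof is in Section S.1.4.

**Remark 3.1.** Dimension-free lower bounds on the Hessian of $A$ are known for lattice systems with bounded couplings; see Ji and Wang (2027) and the references there. Part (a) places no restriction on the size or support of $\theta$. Its linear regime is related to the trace norm bounds for maximum cuts of Räty and Tomon (2024) and Balla et al. (2025).

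**Remark 3.2.** One cannot replace $\Psi$ by $\|\cdot\|_F^2$ in (a). In the $\{\pm1\}$ Ising model with $\theta_0=0$, the matrix $\theta=-(t/p)(\mathbf 1\mathbf 1^\top-I)$ has $D(\theta)\le t/2$ and $\|\theta\|_F^2\ge t^2/2$ for all $t>0$.

## 4 Theoretical Properties

We add one condition to control the sample moments. Constants may now also depend on $\alpha$.

**Assumption 6 (Tails).** For some $\alpha\in(0,1]$ and all $j,k$, we have $\mathbb E\exp\{(|T_{jk}|/\kappa)^\alpha\}\le2$.

Finite alphabets have $\alpha=1$. In the Poisson model, each $X_j$ is stochastically dominated by a Poisson variable of mean $e^{\bar\beta}$, which gives $\alpha=1/2$.

Let $\varrho$ be the spectral radius of the adjacency matrix of the true graph. Let $\gamma$ be the spectral norm of the matrix of absolute values of $\theta_0^o$, and put $\ell_s=\log(e^2p^2/s)$. Our main result is the following.

**Theorem 7.** *Let Assumptions 1 and 6 hold. There is a constant $w_0>0$ such that the following statements hold, with constants $L,c,C$ that may also depend on $w$ and, in (b), on $R$.*

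*(a) Suppose $w\le w_0$ or $\theta_0^d=0$. If $n\ge(\log p)^{2/\alpha-1}$ and $L\sqrt{\log p/n}\le\lambda\le1$, then with probability at least $1-p^{-2}$ the estimator $\hat\theta$ exists and*
$$D(\hat\theta)+\Psi(\hat\theta^o-\theta_0^o)+\lambda\|\hat\theta-\theta_0\|_1\le C(1+\gamma)s\lambda^2 .$$
*The factor $1+\gamma$ can be omitted if $\lambda\varrho\le c$.*

*(b) Suppose $w\le w_0$ or $\theta_0^d=0$, and let $R\ge\bar\beta$. If $n\ge\ell_s^{2/\alpha-1}$ and $L\sqrt{\ell_s/n}\le\lambda\le1$, then*
$$\mathbb E\left[D(\hat\theta_R)+\|\hat\theta_R^o-\theta_0^o\|_F^2+\lambda\|\hat\theta_R-\theta_0\|_1\right]\le Cs\lambda^2 .$$

*(c) Suppose the model is centered and $w=1$. If $n$ and $\lambda$ are as in (a) and $s\lambda^2\le c$, then $\|\hat\theta-\theta_0\|_F^2\le Cs\lambda^2$ with probability at least $1-p^{-2}$.*

The proof is in Section S.1.6. Part (b) gives the rate $s\ell_s/n$ with no condition on the graph. The smallest admissible $\lambda$ is the analogue of the tuning of Bellec et al. (2018) in linear regression. Since $\ell_s\le5\log p$, a choice $\lambda\asymp\sqrt{\log p/n}$ gives $s\log p/n$ without knowledge of $s$.

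Part (a) gives the rate $s\log p/n$ without the constraint in two situations.

1. The number $\gamma$ is bounded. This holds if $\theta_0$ has bounded absolute row sums, or if all interactions have one sign, as in the Poisson model.
2. We have $n\gtrsim\varrho^2\log p$. Since $\varrho$ is at most the maximum degree and at most $\sqrt{2s}$, this is weaker than $s\log p=o(n)$.

In either situation, (2) gives the same rate for $\|\hat\theta^o-\theta_0^o\|_F^2$ when $s\log p=O(n)$. For larger $s$, that rate is attained after clipping the eigenvalues of $\hat\theta^o$ to $[-2\bar\beta,2\bar\beta]$, by Lemma 10. Part (c) is the conclusion of Chen et al. (2026) for their own estimator, without $s=O(\log p)$ and without conditions on the Fisher information.

**Remark 4.1.** Our hypotheses and theirs are not nested in general, since we use finite-rank edge statistics and bound the local fields. However, their condition $\mathrm{Cov}(\mathbf T)\succeq\beta I$, with $\beta>0$ fixed, cannot hold in the $\{0,1\}$ Ising or Poisson model when $s=O(\log p)$ and $p\to\infty$. At least $m=p-2s$ nodes, say $1,\dots,m$, are independent with a common mean $\mu\ne0$ and variance $v$. The statistic $(X_1-\mu)\sum_{k=2}^m(X_k-\mu)$ has variance $(m-1)v^2$, and its coefficient on $X_1$ is $-(m-1)\mu$. Hence $\beta\le v^2/\{\mu^2(m-1)\}$. Theorem 7 covers both models.

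**Remark 4.2.** Suppose $T_1(x)=x$, $T_2(x,x')=xx'$ and $|x|\le1$. Suppose also that $\sigma_{\max}(\theta_0)\le\bar\beta$ and $\beta I\preceq\mathrm{Cov}(\mathbf T)\preceq\tilde\beta I$, as in the posterior contraction theorem of Chen et al. (2026). Write $\mathbb EX_{-1}=tu$ with $u$ a unit vector. The statistic $X_1(u^\top X_{-1}-t)$ has variance at most $\tilde\beta$ and squared coefficient norm $1+t^2$, so $t^2\le\tilde\beta/\beta$. Thus $\mathbb EXX^\top$ has bounded spectral norm. The model is then centered and satisfies both of our assumptions.

**Remark 4.3.** The bound on the local fields cannot simply be deleted. Consider two $\{0,1\}$ Ising models on a star with $d$ leaves, and let $a=d^{-1/2}$. The first has edge weights $a$. The second has edge weights $2a$ and leaf potentials $-a$. Both have spectral norm at most 3. They agree given that the hub equals 1, which fails with probability at most $e^{-\sqrt d/2}$ in each. They are therefore indistinguishable from $o(e^{\sqrt d/2})$ observations, although their interactions differ by $\sqrt2$ in Frobenius norm.

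We next show that the rates cannot be improved. The models in the next two results satisfy Assumptions 1 and 6 with absolute constants and $\alpha=1$. The constants $c$ and $s_0$ are also absolute.

**Theorem 8.** *(a) Let $\mathcal M_s$ be the set of $\{\pm1\}$ Ising models with $\theta_0^d=0$, $\sigma_{\max}(\theta_0)\le1/4$ and at most $s$ edges. If $s_0\le s\le p^2$ and $n\ge(s/p+\log p)\ell_s$, then every estimator $\tilde\theta$ with values in $\Theta$ satisfies*
$$\sup_{\mathcal M_s}\mathbb E\|\tilde\theta^o-\theta_0^o\|_F^2\ge\frac{cs\ell_s}n,\qquad\sup_{\mathcal M_s}\mathbb ED(\tilde\theta)\ge\frac{cs\ell_s}n .$$

*(b) Let $3\le s\le p^{1/3}$ and $n\ge s^2\log p$. For every estimator $\tilde\theta$ there is a $\{0,1\}$ Ising model, with at most $s$ nonzero parameters and absolute row sums at most 2, under which*
$$\mathbb P\left\{|\tilde\theta_{11}-\theta_{0,11}|\ge\frac s8\sqrt{\frac{\log p}n}\right\}\ge\frac14 .$$

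Section S.1.7 contains the proof. Part (a) matches Theorem 7(b). Part (b) is matched by the $\ell_1$ bound in Theorem 7(a). Thus, in that range, the minimax Frobenius rate for the *full* matrix of the $\{0,1\}$ Ising model is $s\sqrt{\log p/n}$, and Theorem 7(c) cannot be extended to all uncentered models.

Finally, neither modification of the estimator is an artifact of the proof.

**Proposition 9.** *Let $n\ge\log p$ and $\lambda\ge L\sqrt{\log p/n}$, with $L$ as in Theorem 7.*

*(a) Let $w=1$, $s_0\le s\le p$ and $\lambda s\le1$. There is a $\{0,1\}$ Ising model with $s$ nonzero node potentials and no edges for which $\|\hat\theta^o-\theta_0^o\|_F\ge cs\lambda$ with probability at least $1-p^{-2}$.*

*(b) Let $s_0\le d\le p$ and $s=\binom d2$. There is a model in $\mathcal M_s$ with $\varrho=d-1$ and $\gamma=O(\sqrt d)$ such that, for any $w$, if $\lambda\varrho\ge200$ then $\|\hat\theta^o-\theta_0^o\|_F\ge c\sqrt d$ with probability at least $0.9-p^{-2}$.*

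The proof is in Section S.1.8. In (a), penalizing all entries equally loses a factor $\sqrt s$. In (b), taking $\lambda\varrho=200$ gives $s\lambda^2=O(1)$. Hence the factor $1+\gamma$ in Theorem 7(a) is attained, and the condition $\lambda\varrho\le c$ has the right order.

## 5 Conclusions and Future Works

The curvature needed for likelihood theory in intractable PEGMs follows from a spectral bound and first moments, and it yields optimal rates even when edges far outnumber observations. These results are statistical. They do not extend the range in which the normalizing constant can be approximated efficiently, which Chen et al. (2026) address under logarithmic sparsity. The proofs of Theorem 7(a) and (b) do apply to any feasible point whose objective is within $s\lambda^2$ of the minimum, so they can be combined with Monte Carlo optimization where that is feasible. We have not treated the minimax rate for node potentials when $s>p^{1/3}$, interactions of higher order, or models with hidden nodes.

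# Supplementary Material

## S.1 Proofs

### S.1.1 Proof of Proposition 2

Put $\tau=2\bar\beta+1$ and $M=\theta_0^o\otimes\Lambda+\tau I_{pq}$. Since $\sigma_{\max}(\theta_0^o)\le2\bar\beta$, we have $M\succeq I$. Stack $\varphi(x_1),\dots,\varphi(x_p)$ into a vector $\Phi(x)$, and let $Y\mid X\sim\mathrm N(M\Phi(X),M)$. Up to a constant, this conditional density is
$$\exp\left\{-\tfrac12y^\top M^{-1}y+y^\top\Phi(x)-\sum_{j<k}\theta_{0,jk}T_2(x_j,x_k)-\frac\tau2\sum_j\|\varphi(x_j)\|_2^2\right\}.$$
The interactions cancel on multiplication by $p_{\theta_0}(x)$. Hence (a) holds, with
$$\nu_{j,y}(dx)\propto\exp\left\{\theta_{0,jj}T_1(x)+y_j^\top\varphi(x)-\tfrac\tau2\|\varphi(x)\|_2^2\right\}\nu(dx). \tag{S.1}$$
The $j$th block of $Y$ is $Y_j=\Lambda h_j+\tau\varphi(X_j)+Z_j$, where $Z_j\sim\mathrm N(0,\tau I_q)$. With $L_0=16(\kappa+\tau\kappa+\sqrt{\tau q})$, Markov's inequality gives $\mathbb P(\|Y_j\|_2>L_0)\le1/16$.

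Let $K=\{x:|T_1(x)|+\|\varphi(x)\|_2\le r\}$. Choose $r\ge64\kappa$ so large that $T_1$ is not constant on $K$ and $T_2$ is not additive on $K^2$. This is possible because additivity is equivalent to the almost everywhere vanishing of $T_2(x,y)-T_2(x,y')-T_2(x',y)+T_2(x',y')$. Since $p_{\theta_0}$ is bounded away from zero on $K^p$, we have $\nu(K)<\infty$. The measure $\nu_*=\nu(\cdot\cap K)/\nu(K)$ satisfies (c).

We have $\mathbb E\nu_{j,Y}(K^c)=\mathbb P(X_j\notin K)\le1/32$. Therefore
$$\mathcal G_j=\{\|Y_j\|_2\le L_0,\ \nu_{j,Y}(K)\ge1/2\}$$
has probability at least $7/8$. On $\mathcal G_j$, the exponent in (S.1) is bounded in absolute value on $K$ by $B=\bar\beta r+L_0r+\tau r^2/2$. This gives (b) with $\delta=e^{-2B}/2$. ∎

### S.1.2 Proof of Proposition 3

For a function $g$ with $|g|\le1$ and $\int g\,d\nu_*=0$, define
$$U_j=\delta\,\mathbb 1_{\mathcal G_j}\,g(X_j)\frac{d\nu_*}{d\nu_{j,Y}}(X_j).$$
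By Proposition 2, $|U_j|\le1$, the pairs $(X_j,U_j)$ are independent given $Y$, and
$$\mathbb E[U_jf(X_j)\mid Y]=\delta\,\mathbb 1_{\mathcal G_j}\int fg\,d\nu_* \tag{S.2}$$
for every $f$ bounded on $K$. In particular, $\mathbb E[U_j\mid Y]=0$. Thus, for $t\in[-1,1]^p$, the product $\prod_j(1+t_jU_j)$ is a bounded probability density relative to the law of $(X,Y)$. Let $P^t$ be the resulting law of $X$. Conditioning on $Y$ shows that, for $j\ne k$,
$$\begin{aligned}\mathbb E_{P^t}T_{jj}-\mu_{0,jj}&=t_j\mathbb E[U_jT_{jj}],\\ \mathbb E_{P^t}T_{jk}-\mu_{0,jk}&=t_j\mathbb E[U_jT_{jk}]+t_k\mathbb E[U_kT_{jk}]+t_jt_k\mathbb E[U_jU_kT_{jk}].\end{aligned}\tag{S.3}$$

Since $T_2$ is not additive, centering it in both arguments under $\nu_*$ leaves a nonzero symmetric kernel. By polarization, we can choose $g$ with
$$b=\delta^2\iint T_2(x,x')g(x)g(x')\,\nu_*(dx)\nu_*(dx')\ne0 .$$
By (S.2), $\mathbb E[U_jU_kT_{jk}]=b(1-N_{jk})$, where $N_{jk}=1-\mathbb P(\mathcal G_j\cap\mathcal G_k)\le1/4$. We will take $t$ to be a vector of random signs with mean zero and correlations
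$$\tilde W_{jk}=\frac{W_{jk}}{b(1-N_{jk})}.$$

We first bound $\tilde W$. Let $S=\mathrm{diag}(\mathbb 1_{\mathcal G_j^c})$. For symmetric $H$,
$$N\circ H=(\mathbb ES)H+H(\mathbb ES)-\mathbb E[SHS].$$
Here $\sigma_{\max}(\mathbb ES)\le1/8$. For a unit vector $u$, we also have $|u^\top\mathbb E[SHS]u|\le\sigma_{\max}(H)\mathbb E\|Su\|_2^2\le\sigma_{\max}(H)/8$. Hence $\sigma_{\max}(N\circ H)\le\frac38\sigma_{\max}(H)$. Expanding $1/(1-N_{jk})$ as a geometric series, and taking $c_0\le|b|/8$, we obtain
$$\sigma_{\max}(\tilde W)\le\frac{8\sigma_{\max}(W)}{5|b|}\le\frac15,\qquad\|\tilde W\|_F\le\frac{4\|W\|_F}{3|b|}.$$

Set $\Gamma_{jk}=\sin(\pi\tilde W_{jk}/2)$. The sine series and Schur's inequality $\sigma_{\max}(H\circ H')\le\sigma_{\max}(H)\sigma_{\max}(H')$ give $\sigma_{\max}(\Gamma)\le\sinh(\pi/10)<1/2$. Let $Z\sim\mathrm N(0,I+\Gamma)$ and $t_j=\mathrm{sign}(Z_j)$. Then $\mathbb Et_j=0$, and for $j\ne k$,
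$$\mathbb Et_jt_k=\frac2\pi\arcsin\Gamma_{jk}=\tilde W_{jk}.$$
Let $P_W$ be the average of $P^t$ over $Z$. By (S.3), its moment matrix is $\mu_0+W$.

Averaging $P^t$ over $Z\sim\mathrm N(0,I)$ instead returns $p_{\theta_0}$. The data processing inequality therefore gives
$$\mathrm{KL}(P_W,p_{\theta_0})\le\tfrac12\{\mathrm{tr}\,\Gamma-\log\det(I+\Gamma)\}\le\tfrac12\|\Gamma\|_F^2\le3\|W\|_F^2/b^2,$$
where we used $x-\log(1+x)\le x^2$ for $|x|\le1/2$. ∎

### S.1.3 Proof of Proposition 4

Use the same construction, now choosing $g$ so that $b'=\delta\int T_1g\,d\nu_*>0$. Take $P_V=P^t$ with $t_j=V_{jj}/\{b'\mathbb P(\mathcal G_j)\}$. If $c_0\le7b'/8$, then $|t_j|\le1$. By (S.2) and (S.3), the node moments move by $V$. Data processing and Jensen's inequality give
$$\mathrm{KL}(P_V,p_{\theta_0})\le\log\mathbb E\prod_j(1+t_jU_j)^2\le\sum_jt_j^2\le C\|V\|_F^2 .$$

The entries of $F_V$ are given by the second line of (S.3). Each expectation on its right side is at most $\kappa$ in absolute value, so $\|F_V\|_\infty\le C\|V\|_\infty$. The terms in $t_jt_k$ contribute at most $C\|V\|_F^2$ to $\|F_V\|_F$. It remains to show that, for each $j$, the vector with coordinates
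$$\mathbb E[U_jT_{jk}]=\delta\Big(\int\varphi g\,d\nu_*\Big)^{\!\top}\Lambda\,\mathbb E[\mathbb 1_{\mathcal G_j}\varphi(X_k)],\qquad k\ne j,$$
has Euclidean norm at most $C\omega$. The bound $\kappa\sqrt p$ always holds. Under the first centering condition, its inner product with any unit vector is at most $C\kappa$. Under the second, $\mathcal G_j=\{|Y_j|\le L_0\}$ and $(X,Y)$ has the same law as $(-X,-Y)$, so the vector is zero. ∎

### S.1.4 Proof of Theorem 5

(a) Let $H$ be obtained from $\Delta^o$ by clipping its eigenvalues to $[-1,1]$. Then
$$\langle H^o,\Delta\rangle=\tfrac12\mathrm{tr}(H\Delta^o)=\tfrac12\Psi(\Delta^o),\qquad\|H^o\|_F^2\le\Psi(\Delta^o),\qquad\sigma_{\max}(H^o)\le2 .$$
Apply (1) and Proposition 3 with $W=\epsilon H^o$, where $\epsilon=\min\{c_0/2,1/(4C_0)\}$. This gives $D(\theta)\ge\epsilon\Psi(\Delta^o)/4$.

(b) and (c) We use $\omega=\sqrt p$ in (b), which Proposition 4 always permits, and $\omega=1$ in (c). Put $z=\|\Delta^d\|_F/\omega$, and suppose that $z$ and $\sigma_{\max}(\Delta^o)$ are at most $R'$. With constants depending on $R'$, part (a) and (2) give $\|\Delta^o\|_F^2\le CD(\theta)$.

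Take $V=\epsilon\Delta^d/\omega^2$, with $\epsilon R'\le\min\{c_0,1\}$. Then $\|V\|_F=\epsilon z/\omega$, and (1) with Proposition 4 gives
$$\epsilon z^2\le D(\theta)+C_0\epsilon^2z^2+2C_0\epsilon z\|\Delta^o\|_F .$$
For a sufficiently small constant $\epsilon$, it follows that $z^2\le CD(\theta)$.

Taking $R'=4R$ proves (b). Taking $R'=1$ proves (c) when $\|\Delta\|_F\le1$. If $\|\Delta\|_F>1$, convexity gives $D(\theta)\ge\|\Delta\|_F\,D(\theta_0+\Delta/\|\Delta\|_F)\ge c\|\Delta\|_F$. ∎

### S.1.5 Auxiliary results

**Lemma 10.** *Let $\Pi$ clip the eigenvalues of a symmetric matrix to $[-2\bar\beta,2\bar\beta]$. If $\sigma_{\max}(\theta_0)\le\bar\beta$, then $\|\Pi(\theta^o)-\theta_0^o\|_F^2\le(1+8\bar\beta)\Psi(\Delta^o)$.*

*Proof.* The map $\Pi$ is the Frobenius projection onto a convex set containing $\theta_0^o$. Hence $F=\Pi(\theta^o)-\theta_0^o$ satisfies $\|F\|_F^2\le\mathrm{tr}(F\Delta^o)$. Split $\Delta^o=H_1+H_2$ spectrally, with $H_1$ carrying the eigenvalues in $[-1,1]$. Since $\sigma_{\max}(F)\le4\bar\beta$,
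$$\mathrm{tr}(F\Delta^o)\le\tfrac12\|F\|_F^2+\tfrac12\|H_1\|_F^2+4\bar\beta\sum_i\sigma_i(H_2).$$
Rearranging proves the claim. ∎

**Lemma 11.** *In a $\{\pm1\}$ Ising model with $\theta^d=0$ and $\sigma_{\max}(\theta)\le1/4$, we have $\mathbb E_\theta(u^\top X)^2\le2\|u\|_2^2$ for all $u$, and $\mathrm{KL}(p_\theta,p_0)\le2\|\theta\|_F^2$.*

*Proof.* Eldan et al. (2022, Theorem 1) show that, for a law proportional to $\exp(x^\top Jx/2)$ on $\{\pm1\}^p$ with $0\preceq J\prec I$,
$$\{1-\sigma_{\max}(J)\}\mathrm{Var}(f)\le\sum_j\mathbb E\,\mathrm{Var}(f\mid X_{-j}).$$
Taking $J=\theta+I/4$ and $f=u^\top x$ proves the first claim, since $\mathbb E_\theta X=0$. For $f=\langle\theta,\mathbf T\rangle$ and $0\le t\le1$, the same inequality gives $\mathrm{Var}_{t\theta}(f)\le2\mathbb E_{t\theta}\|\theta X\|_2^2\le4\|\theta\|_F^2$. Finally, $\mathrm{KL}(p_\theta,p_0)=\int_0^1t\,\mathrm{Var}_{t\theta}(f)\,dt$. ∎

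The first claim verifies Assumption 1 on $\mathcal M_s$.

### S.1.6 Proof of Theorem 7

**Sample moments.** Let $\xi=\hat\mu-\mu_0$. Under Assumption 6, Theorem 3.1 of Kuchibhotla and Chakrabortty (2022) gives
$$\mathbb P\{|\xi_{jk}|>C(\sqrt{x/n}+x^{1/\alpha}/n)\}\le2e^{-x},\qquad x\ge0 .$$
Integration yields $(\mathbb E|\xi_{jk}|^r)^{1/r}\le C(\sqrt{r/n}+r^{1/\alpha}/n)$ for $r\ge2$.

Take $r=4\log p$ in (a) and (c), and $r=\ell_s$ in (b). By the conditions on $n$, this moment is at most $C\sqrt{r/n}$. Choose $L$ so that it is at most $t/e$, where $t=w\lambda/10$. With $\eta_{jk}=|\xi_{jk}|\mathbb 1\{|\xi_{jk}|>t\}$, we obtain
$$\mathbb P(\eta_{jk}\ne0)\le e^{-r},\qquad\mathbb E\eta_{jk}^2\le t^2e^{-r}. \tag{S.4}$$
In (a) and (c), the event $\mathcal E=\{\|\xi\|_\infty\le w\lambda/10\}$ therefore has probability at least $1-p^{-2}$.

**Basic inequality.** Let $\lambda_{jk}$ equal $\lambda$ off the diagonal and $w\lambda$ on it. Let $m_{jk}=\min\{|\Delta_{jk}|,|\theta_{0,jk}|\}$. We have
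$$Q(\theta)-Q(\theta_0)=D(\theta)-\langle\xi,\Delta\rangle+\sum_{j\le k}\lambda_{jk}(|\theta_{jk}|-|\theta_{0,jk}|). \tag{S.5}$$
Since $|\theta_{jk}|-|\theta_{0,jk}|\ge|\Delta_{jk}|-2m_{jk}$ and $|\xi_{jk}|\le\lambda_{jk}/2+\eta_{jk}$,
$$Q(\theta)-Q(\theta_0)\ge D(\theta)+\sum_{j\le k}\left\{\left(\tfrac12\lambda_{jk}-\eta_{jk}\right)|\Delta_{jk}|-2\lambda_{jk}m_{jk}\right\}. \tag{S.6}$$
Extended by $+\infty$ outside $\Theta$, the function $Q$ is lower semicontinuous by Fatou's lemma. Hence $\hat\theta_R$ exists. On $\mathcal E$, inequality (S.6) shows that $Q$ is coercive, so $\hat\theta$ exists. From now on $\theta$ is the estimator in question and $D=D(\theta)$. The left side of (S.6) is then nonpositive.

**Node potentials.** Set $w_0=\min\{1,c_0/8,1/(8C_0)\}$. For $w\le w_0$, apply (1) and Proposition 4 with
$$V_{jj}=8w\lambda\,\mathrm{sign}(\Delta_{jj})\mathbb 1\{\theta_{0,jj}\ne0\}.$$
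Using $|\langle F_V,\Delta\rangle|\le8C_0w\lambda\|\Delta^o\|_1$ and dividing by 4, we get
$$2w\lambda\sum_jm_{jj}\le\frac D4+16C_0s\lambda^2+\frac\lambda4\|\Delta^o\|_1 .$$
If $\theta_0^d=0$, this holds trivially for every $w$. Substituting in (S.6) gives, in both (a) and (b),
$$\frac34D+\frac{w\lambda}4\|\Delta\|_1\le16C_0s\lambda^2+\sum_{j\le k}\eta_{jk}|\Delta_{jk}|+2\lambda\sum_{j<k}m_{jk}. \tag{S.7}$$

**Part (a).** Work on $\mathcal E$, where $\eta=0$. Let $H_u$ be the adjacency matrix of the edges with $|\theta_{0,jk}|>u$. Take $u=0$ if $8\lambda\varrho\le c_0$, and $u=8\lambda\gamma/c_0$ otherwise. In the second case, $H_u$ is bounded entrywise by $|\theta_0^o|/u$. In both cases, therefore, $8\lambda\sigma_{\max}(H_u)\le c_0$.

Set $W_{jk}=8\lambda\,\mathrm{sign}(\Delta_{jk})(H_u)_{jk}$. Entrywise domination gives $\sigma_{\max}(W)\le c_0$, and $\|W\|_F^2\le128s\lambda^2$. By (1) and Proposition 3,
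$$2\lambda\sum_{j<k}m_{jk}\le\tfrac14\langle W,\Delta\rangle+2\lambda us\le\frac D4+32C_0s\lambda^2+2\lambda us .$$
Thus (S.7) gives $D+\lambda\|\Delta\|_1\le Cs\lambda(\lambda+u)$. Theorem 5(a) supplies the bound on $\Psi$.

**Part (b).** By the Cauchy–Schwarz inequality and Theorem 5(b), the last two terms of (S.7) sum to at most
$$C\sqrt D\left(\|\eta^o\|_F+\sqrt p\,\|\eta^d\|_F+\lambda\sqrt s\right).$$
Consequently,
$$D+\|\Delta^o\|_F^2+\lambda\|\Delta\|_1\le C\left(s\lambda^2+\|\eta^o\|_F^2+p\|\eta^d\|_F^2\right).$$
By (S.4), $\mathbb E(\|\eta^o\|_F^2+p\|\eta^d\|_F^2)\le2p^2t^2e^{-\ell_s}\le s\lambda^2$.

**Part (c).** On $\mathcal E$, inequality (S.6) gives $D\le2\lambda\sqrt s\|\Delta\|_F$. Theorem 5(c) then gives $\min\{\|\Delta\|_F,1\}\le C\lambda\sqrt s$. If $s\lambda^2$ is small enough, the right side is less than 1, and the claim follows. ∎

### S.1.7 Proof of Theorem 8

(a) Put $\zeta=2^{-16}s/p^2$ and $k=\zeta\binom p2$, so that $2^{-18}s\le k\le s/2$. Let $H$ be symmetric with zero diagonal. Its upper entries are independent, equal to $\pm1$ with probability $\zeta/2$ each and to 0 otherwise.

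For a symmetric matrix with independent, symmetrically distributed entries bounded by 1 and row variance sums at most $v$, Bandeira and van Handel (2016, Corollary 3.12) prove that $\mathbb P\{\sigma_{\max}(H)>3\sqrt v+x\}\le pe^{-cx^2}$. Let $\mathcal H$ be the set of realizations that have between $k/2$ and $2k$ edges and satisfy $\sigma_{\max}(H)\le C\sqrt{s/p+\log p}$. For large $C$ and $s_0$, this bound and Chebyshev's inequality give $\mathbb P(H\in\mathcal H)\ge1/2$.

Fix $H_0\in\mathcal H$. If $H$ differs from $H_0$ in at most $k/4$ upper entries, it agrees with $H_0$ on at least $k/4$ edges of $H_0$. This has probability at most $2^{2k}\zeta^{k/4}\le e^{-k\ell_s/4}$. A maximal subset of $\mathcal H$ whose members differ pairwise in more than $k/4$ upper entries therefore has at least $e^{k\ell_s/4}/2$ elements.

For $H$ in this subset, take $\theta_0=aH$ with $a^2=\epsilon\ell_s/n$. For a small absolute $\epsilon\le1/128$, the condition on $n$ places all these models in $\mathcal M_s$. Their squared Frobenius distances exceed $a^2k/2$, and Lemma 11 gives
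$$n\,\mathrm{KL}(p_{aH},p_0)\le8nka^2\le k\ell_s/16 .$$
By Fano's inequality, for large $s_0$, every matrix-valued estimator has squared Frobenius error at least $a^2k/8$ with probability at least $1/2$ under one of these models. This proves the first bound. The second follows by applying this conclusion to $\Pi(\tilde\theta^o)$ and using Lemma 10 and Theorem 5(a).

(b) We use the mixture argument for linear functionals of sparse vectors, as in Collier et al. (2017). Let $m=\lfloor(s-1)/2\rfloor\ge s/4$, $a=\frac12\sqrt{\log p/n}$ and $z_j=2x_j-1$. For an $m$-element set $I\subset\{2,\dots,p\}$, consider the law proportional to $\exp(a\sum_{k\in I}z_1z_k)$. Its nonzero parameters are
$$\theta_{11}=-2am,\qquad\theta_{1k}=4a,\qquad\theta_{kk}=-2a\qquad(k\in I).$$
There are $2m+1\le s$ of them, and the absolute row sums are at most $6am\le3/2$.

The density of this law relative to the uniform law $p_0$ is $\prod_{k\in I}(1+z_1z_k\tanh a)$. Mix the $n$-sample laws over a uniformly chosen $I$, and let $I'$ be an independent copy of $I$. The $\chi^2$ divergence of the mixture from $p_0^{\otimes n}$ satisfies
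$$1+\chi^2=\mathbb E(1+\tanh^2a)^{n|I\cap I'|}\le\mathbb E\,p^{|I\cap I'|/4}\le\exp\left(\frac{m^2p^{1/4}}{p-1}\right)\le e^{1/2}.$$
Here we bounded the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4).

The total variation distance is therefore at most $1/2$. Since $\theta_{11}$ equals 0 under $p_0$ and $-2am$ under every mixture component, any estimator errs by at least $am$ with probability at least $1/4$ under one of these models. ∎

### S.1.8 Proof of Proposition 9

We work on the event $\mathcal E$ of Section S.1.6. In each part we find a point $\theta_1$ with a small objective value, and show that no point with accurate interactions does as well.

(a) Let $\theta_{0,jj}=\log3$ for $j\le s$, with all other entries zero. The variables are independent, with means $3/4$ for $j\le s$ and $1/2$ otherwise. Put $t=\epsilon\lambda$. Obtain $\theta_1$ by adding $t$ to each interaction among the first $s$ nodes and subtracting $\frac34t(s-1)$ from each of their potentials. Since $ts\le\epsilon$, for small $\epsilon$,
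$$\|\theta_1\|_1-\|\theta_0\|_1=-\tfrac14ts(s-1),\qquad\|\theta_1-\theta_0\|_1=\tfrac54ts(s-1).$$
With $y_j=X_j-3/4$,
$$\langle\theta_1-\theta_0,\mathbf T-\mu_0\rangle=\frac t2\Big\{\Big(\sum_{j\le s}y_j\Big)^2-\sum_{j\le s}y_j^2\Big\}.$$
This variable has mean zero and, by Hoeffding's inequality, sub-exponential norm at most $Cts$. Hence $D(\theta_1)\le Ct^2s^2$ for small $\epsilon$. Fixing a sufficiently small absolute $\epsilon$, we get from (S.5)
$$Q(\theta_1)-Q(\theta_0)\le Ct^2s^2-\tfrac18\lambda ts(s-1)\le-c\lambda^2s^2. \tag{S.8}$$

For any $\theta$, identity (S.5) also gives
$$Q(\theta)-Q(\theta_0)\ge D(\theta)+0.9\lambda\|\Delta^o\|_1-1.1\lambda\sum_{j\le s}|\Delta_{jj}| .$$
Apply (1) to the product law in which the first $s$ means are shifted by $1.1\lambda\,\mathrm{sign}(\Delta_{jj})$. This law is well defined because $\lambda\le1/s_0$, and its divergence from $p_{\theta_0}$ is at most $7s\lambda^2$. Pairwise moments move by at most $2.2\lambda$ among the first $s$ nodes, and by at most $0.55\lambda$ elsewhere. It follows that
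$$Q(\theta)-Q(\theta_0)\ge-7s\lambda^2-2.2\lambda\sum_{j<k\le s}|\Delta_{jk}|\ge-7s\lambda^2-1.1\lambda s\|\Delta^o\|_F .$$
Since $Q(\hat\theta)\le Q(\theta_1)$, comparison with (S.8) proves the claim for $s\ge s_0$.

(b) Consider a symmetric $d\times d$ matrix $H$ with zero diagonal and independent upper entries, equal to 1 with probability $2/3$ and to $-2$ otherwise. The entries are bounded and centered, so $\sigma_{\max}(H)\le C_1\sqrt d$ with probability tending to one (Vershynin, 2018, Corollary 4.4.8). For large $d$, fix such a realization in which at least $0.6s$ upper entries equal 1.

Let $\theta_0=aH$, padded with zeros, where $a=1/(4C_1\sqrt d)$. This model lies in $\mathcal M_s$, with $\varrho=d-1$ and $\gamma\le2ad$. Obtain $\theta_1$ by subtracting $a$ from each of its $s$ interactions. Then $\|\theta_1\|_1-\|\theta_0\|_1\le-as/5$.

With $\Sigma=\sum_{j\le d}x_j$, we have $\langle\theta_1-\theta_0,\mathbf T\rangle=-\frac a2(\Sigma^2-d)$. Thus $A(\theta_1)-A(\theta_0)\le ad/2$ and $\log(p_{\theta_0}/p_{\theta_1})\le a\Sigma^2/2$. By Lemma 11 and Markov's inequality, the sample mean of $\Sigma^2$ is at most $20d$ with probability at least $0.9$. On that event, since $\lambda s\ge100d$,
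$$Q(\hat\theta)-Q(\theta_0)\le Q(\theta_1)-Q(\theta_0)\le10ad-\lambda as/5\le-\lambda as/10 .$$
By (S.6), the left side is at least $-2\lambda\sqrt s\,\|\hat\theta^o-\theta_0^o\|_F$. Therefore $\|\hat\theta^o-\theta_0^o\|_F\ge a\sqrt s/20\ge c\sqrt d$. ∎
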